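# Perceptual Lossy Compression with Correlated Seeds: The Cost of Perfect Perception and an Optimal Coding Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Wen, Ying, Ma and Liu proved that perfect perceptual quality exactly doubles the lowest mean squared error (MSE) at a given rate. Their theorem needs the encoder's randomness to be independent of the decoder's, and its later extensions add a key that both sides know exactly. This paper allows dependent seeds of unlimited size, restricted only by their strong data processing coefficient $s\in[0,1]$. We show that *1)* the lowest distortion under perfect perception has a single-letter characterization for every $s$ and every key rate, in closed form for Gaussian sources; *2)* without a key, the MSE grows by at least a factor $c(s)$ for every source and rate, where $c(s)>1$ whenever $s<1$, and the best such factor is $2-s-s^2/2+O(s^3)$; *3)* an unlimited supply of copies of one random pair preserves exact doubling if and only if the pair is independent. The optimum is attained by a framework in which the encoder sees noisy previews of a small random fraction of the decoder's candidate outputs.

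## 1. Introduction

A codec has perfect perceptual quality if its output has the same distribution as its input. Blau and Michaeli (2019) showed that this requirement at most doubles Shannon's MSE distortion-rate function $D(R)$. Yan et al. (2021, Theorem 2) showed that the optimum is exactly $2D(R)$.

That identity assumes that the message is the only link between the two ends of the codec. A shared key can lower the cost (Theis and Agustsson, 2021), and the optimum is known for every key rate (Saldi et al., 2015; Wagner, 2022; Qu et al., 2025). In these results, randomness is either private or identical at both ends.

Suppose instead that the two ends hold arbitrarily long random bit strings that disagree in a quarter of the positions. Neither side knows any bit of the other, but their mutual information is unbounded. The known converses then give only the bound for an infinite key. For a Gaussian source at high rate, that bound allows the cost of perception to disappear. Two questions arise:

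1. How much of the doubling survives when the seeds are dependent?
2. Which codec makes the best use of a given degree of dependence?

We measure dependence by the strong data processing coefficient $s$, which does not grow when the seeds are lengthened by independent copies. Our contributions are the following.

First, we determine the lowest distortion under perfect perception for every $s$ and every key rate (Theorem 1). The case $s=0$ is the theorem of Saldi et al. and Wagner, which contains the doubling theorem. The case $s=1$ is the Blau–Michaeli function.

Second, we prove that, without a key, the optimal MSE lies between $c(s)D(R)$ and $2D(R)$, with $c(s)$ explicit and independent of the source, its dimension and the rate (Theorem 2). Here $c(0)=2$, and $c(s)$ is optimal up to $O(s^3)$. In the example above, the cost is always more than a factor $1.71$. We also show that independence is necessary for exact doubling (Theorem 3).

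Finally, we solve the Gaussian case in closed form (Theorem 4).

The exact formulas optimize over all seeds with a given coefficient. For a prescribed pair of seeds they are lower bounds, and we do not claim that every such pair attains them. Section 4.2 compares the results with earlier work.

## 2. Preliminaries

Logarithms are natural and all spaces are standard Borel. We write KL for relative entropy and TV for total variation distance.

### 2.1. Dependence Between Seeds

The *strong data processing coefficient* $s^*(A;B)$ is the least $s$ such that
$$\mathrm{KL}(Q_B\|P_B)\le s\,\mathrm{KL}(Q_A\|P_A)$$
for all $Q_A$ with $\mathrm{KL}(Q_A\|P_A)<\infty$, where $Q_B$ is the image of $Q_A$ under $P_{B|A}$. The following facts are standard (Ahlswede and Gács, 1976; Anantharam et al., 2013).

- $s^*\in[0,1]$, and $s^*=0$ exactly when $A$ and $B$ are independent.
- For a finite collection of independent pairs, $s^*$ is the largest of their coefficients.
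- Two jointly Gaussian variables, or two uniform signs, with correlation $\rho$ have $s^*=\rho^2$.
- For every Markov chain $U-A-B$,
$$I(U;B)\le s^*(A;B)\,I(U;A).\tag{1}$$

### 2.2. Rate-Distortion Tradeoff Under Perfect Perception

The source $X^n$ is i.i.d. with letter distribution $p$. We treat two cases:

- **(F)** The alphabet is finite and the distortion measure $\Delta$ is any finite nonnegative function.
- **(Q)** The alphabet is $\mathbb R^L$, $\Delta(x,y)=\|x-y\|^2$, and $\sigma^2=\mathbb E\|X-\mathbb EX\|^2<\infty$.

A code uses a pair of seeds $(A,B)$ and a discrete key $K$ with $H(K)\le nC$. The three objects $X^n$, $(A,B)$ and $K$ are independent. The encoder draws a discrete message $Z$ from $(X^n,A,K)$, with $H(Z)\le nR$. The decoder draws the reconstruction $Y^n$ from $(Z,B,K)$. Both may randomize privately. Perfect perception means that $Y^n\sim p^n$ exactly.

Define
$$D_s(R,C)=\inf\ \frac1n\sum_{i=1}^n\mathbb E\,\Delta(X_i,Y_i),\qquad D_s(R)=D_s(R,0).$$
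The infimum is over all $n$, all seeds with $s^*(A;B)\le s$, and all codes with perfect perception. The size of the seeds is unrestricted.

In case (Q), let $D(R)=\inf\{\mathbb E\|X-\hat X\|^2: I(X;\hat X)\le R\}$. This function is convex and nonincreasing, and it tends to $0$. Every random variable $T$ satisfies
$$\mathbb E\|X-\mathbb E[X|T]\|^2\ge D(I(X;T)).\tag{2}$$
In this notation, the theorem of Yan et al. is $D_0(R)=2D(R)$.

### 2.3. Two Known Tools

**Soft covering** (Cuff, 2013, Lemma IV.1 and Theorem VII.1). Let $R'>I(X;V)$ and draw $m_n\ge e^{nR'}$ independent words from $P_V^n$. Pass a uniformly chosen word through $P_{X|V}^n$. Then the TV distance between the output law given the words and $P_X^n$ tends to $0$ in expectation.

**I-MMSE relation** (Guo et al., 2005). Let $S$ be a square-integrable vector, let $N$ be an independent standard Gaussian vector, and put $U_t=\sqrt t\,S+N$. Then
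$$I(S;U_t)=\frac12\int_0^t\mathbb E\|S-\mathbb E[S|U_\tau]\|^2\,d\tau.$$

## 3. Main Results and Proposed Coding Framework

### 3.1. Analysis of the Tradeoff with Dependent Seeds

A *design* is a tuple $(X,V,W,Y)$ in which $X$ and $Y$ both have law $p$, $X-V-Y$ is a Markov chain, and $W$ is a function of $V$. Informally, $V$ is what the encoder knows about the output, and $W$ is the part that the decoder also knows. Define
$$\Gamma_s(V;Y|W)=\sup_U\big\{I(U;Y|W)-s\,I(U;V|W)\big\}\ \ge 0,\tag{3}$$
where $U$ ranges over finite-valued variables generated from $V$ by a channel.

To *mix* finitely many designs, choose one at random and append its label to both $V$ and $W$. The *trivial design* has constant $V$. Proofs not given in this section are in the supplementary material.

**Lemma 1.** *(a) Mixing averages each of $I(X;V)$, $I(Y;W)$, $\Gamma_s$ and $\mathbb E\Delta(X,Y)$.*

*(b) Let $V'$ be a function of $V$ and $Y'$ a function of $Y$. Let $W'$ be a function of $W$ and also a function of $V'$. Then*
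$$\Gamma_s(V';Y'|W')\le\Gamma_s(V;Y|W)+I(Y;W|W').$$

**Theorem 1.** *In cases (F) and (Q), for all $R>0$, $C\ge0$ and $s\in[0,1]$, the value $D_s(R,C)$ is the infimum of $\mathbb E\Delta(X,Y)$ over all designs and all $r\ge0$ such that*
$$I(X;V)\le R-r,\qquad I(Y;W)\le R+C,\qquad\Gamma_s(V;Y|W)\le s\,r.\tag{4}$$

At $s=0$, the last constraint says that $I(V;Y|W)=0$. One may then take $V=W$ and $r=0$, which gives the characterization of Saldi et al. and Wagner. At $s=1$ we have $\Gamma_1=0$. One may then take $W$ constant, $V=Y$ and $r=0$, and only $I(X;Y)\le R$ remains. Between these ends, $r$ is the part of the rate spent on pointing to places where the seeds are unusually informative.

To compare $D_s$ with $D$, we bound $\Gamma_s$ in terms of Shannon's function.

**Lemma 2.** *In case (Q), suppose that $I(Y;W)\le R_0<\infty$, and let $v=\mathbb E\|Y-\mathbb E[Y|V]\|^2$. Then*
$$\Gamma_s(V;Y|W)\ \ge\int_{R_0}^\infty\frac{[(1-s)D(x)-v]_+}{D(x)-v}\,dx,\tag{5}$$
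*where the integrand is $0$ wherever its numerator is $0$.*

Now let $C=0$, $0<s<1$, $R>0$ and $D(R)>0$. Take a design satisfying (4), and write $v=(1-\eta)D(R)$ with $\eta\le1$. The Markov chain and (2) give
$$\mathbb E\|X-Y\|^2=\mathbb E\|X-\mathbb E[Y|V]\|^2+v\ \ge\ D(R-r)+v.\tag{6}$$
If $\eta\le s$, this is at least $(2-s)D(R)$.

Suppose that $\eta>s$. Since $D$ is convex and tends to $0$, it has a supporting line at $R$ with finite negative slope. So for some $\ell\in(0,\infty)$,
$$D(R+x)\ge D(R)(1-x/\ell)\quad\text{for all }x\ge-R.\tag{7}$$
The integrand in (5) is nondecreasing in $D(x)$. Inserting (7) and substituting $y=1-x/\ell$ gives
$$s\,r\ \ge\ \ell\int_{(1-\eta)/(1-s)}^1\Big(1-s-\frac{s(1-\eta)}{y-1+\eta}\Big)dy=\ell\,s\,G_s(\eta),$$
where
$$G_s(\eta)=\frac{\eta-s}{s}-(1-\eta)\log\frac{\eta(1-s)}{s(1-\eta)},\qquad G_s(1)=\frac{1-s}{s}.$$
Using (7) again, at $x=-r$, we get $D(R-r)\ge(1+G_s(\eta))D(R)$. The slope has cancelled. Hence in both cases (6) is at least $c(s)D(R)$, where
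$$c(s)=\min_{s\le\eta\le1}\{2-\eta+G_s(\eta)\}.\tag{8}$$

We have $G_s(s)=0$ and, for $s\le\eta<1$,
$$G_s'(\eta)=\frac1s-\frac1\eta+\log\frac{\eta(1-s)}{s(1-\eta)}\ \ge\ \frac1s-\frac1\eta.$$
Thus $G_s>0$ on $(s,1]$, so $c(s)>1$. Integrating the same inequality and putting $u=\eta(1-s)/s$ gives
$$2-\eta+G_s(\eta)\ge1+u-\log u+\log(1-s)\ge2+\log(1-s).$$
Set $c(0)=2$. The lower bound extends to $s=0$ because $D_0\ge D_s$ for every $s>0$.

For an upper bound, let $V=W$ be the output of a nearly optimal test channel for $D(R)$, and let $Y$ be a conditionally independent copy of $X$. This design satisfies (4) with $r=0$ and has distortion $2\,\mathbb E\|X-\mathbb E[X|W]\|^2$. We have proved the following.

**Theorem 2.** *In case (Q), for every $R>0$ and $0\le s<1$,*
$$c(s)\,D(R)\ \le\ D_s(R)\ \le\ 2D(R).$$
*Moreover, $c(s)>1$ and $c(s)\ge2+\log(1-s)$.*

The doubling theorem is the case $s=0$. Since $c(s)$ does not depend on $L$, the lower bound also applies to a whole image with dependent pixels, treated as one letter. Section 4.1 shows that $c(s)$ cannot be improved by more than $O(s^3)$.

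The upper bound is strict as soon as any dependence is available.

**Theorem 3.** *In case (Q), let $R>0$, $D(R)>0$ and $C=0$. Suppose the seeds consist of arbitrarily many independent copies of a fixed pair $(A_0,B_0)$. The infimal distortion under perfect perception equals $2D(R)$ if $A_0$ and $B_0$ are independent. Otherwise it is strictly smaller.*

### 3.2. A Framework That Attains the Bound

Fix a design, a number $r\ge0$, and a set $\mathcal G_n$ of $V$-words. The *preview pair* attached to a word $w^n$ is defined as follows. Draw $(V^n,Y^n)$ from $\prod_iP_{VY|W=w_i}$, and toss an independent coin that shows heads with probability $e^{-nr}$. The decoder's component is $Y^n$. The encoder's component is $V^n$ if the coin shows heads and $V^n\in\mathcal G_n$. Otherwise it is an erasure symbol.

The codec has two stages.

*i) Seed construction.* Fix a word $w_{zk}$ for each message $z$ and key value $k$. The seeds consist of independent preview pairs $(A_{zk},B_{zk})$ attached to these words.

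*ii) Selection.* Among the unerased previews $A_{zK}$, the encoder picks one with probability proportional to $P^n_{X|V}(X^n|A_{zK})$ and sends its index $Z$. The decoder outputs $B_{ZK}$, after a rare correction that makes the output law exact.

The unerased pair $(V^n,Y^n)$ may have a coefficient far above $s$. The next lemma shows that erasure with any exponent above $\Gamma_s/s$ brings it down to $s$.

**Lemma 3.** *Let $V$ and $Y$ be finite-valued, and suppose that $\Gamma_s(V;Y|W)\le s\,r_0$ with $0\le r_0<r$. There are sets $\mathcal G_n$ with $P_V^n(\mathcal G_n)\to1$ such that, for all large $n$, the preview pair of every $w^n$ has coefficient at most $s$.*

**Lemma 4.** *In case (F), take a design, with $V$ not necessarily finite-valued, such that $I(X;V)<R-r$ and $I(Y;W)<R+C$. Suppose that $P_V^n(\mathcal G_n)\to1$. Then the words $w_{zk}$ can be chosen so that the codec has perfect perception and distortion at most $\mathbb E\Delta(X,Y)+o(1)$.*

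The codec uses at most $e^{nR}$ messages. Theorem 1 therefore holds for fixed-length codes as well as for entropy-constrained ones.

## 4. Gaussian Illustration

### 4.1. The Exact Tradeoff and the Sharpness of Theorem 2

Let $d(s\|\eta)=s\log\frac s\eta+(1-s)\log\frac{1-s}{1-\eta}$.

**Theorem 4.** *Let $p=\mathcal N(0,\sigma^2)$ on $\mathbb R$, with squared error. For $R>0$, $C\ge0$ and $0<s<1$,*
$$D_s(R,C)=2\sigma^2-2\sigma^2\max_{\eta}\sqrt{\big(1-e^{-2R+d(s\|\eta)/s}\big)\big(1-(1-\eta)e^{-2(R+C)}\big)},\tag{9}$$
*where the maximum is over $\eta\in[s,1)$ with $d(s\|\eta)\le2sR$. The value of the expression at $\eta=s$ is achievable with seeds consisting of i.i.d. Gaussian pairs of correlation $\sqrt s$.*

Here $D(R)=\sigma^2e^{-2R}$. The quantity $2-2\sqrt{(1-a)(1-b)}$ is at least $a+b$, and is asymptotic to $a+b$ as $a,b\to0$. Therefore
$$\lim_{R\to\infty}\frac{D_s(R)}{D(R)}=\bar c(s):=\min_{s\le\eta<1}\big\{e^{d(s\|\eta)/s}+1-\eta\big\}.$$

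Let $c^*(s)$ be the infimum of $D_s(R)/D(R)$ over all sources in case (Q) and all $R>0$ with $D(R)>0$. Then
$$2+\log(1-s)\le c(s)\le c^*(s)\le\bar c(s).$$
At $\eta=s+s^2$ we have $d(s\|\eta)=\int_s^\eta\frac{x-s}{x(1-x)}dx=s^3/2+O(s^4)$. Substituting this into $\bar c(s)$ gives
$$c^*(s)=2-s-\frac{s^2}{2}+O(s^3)\qquad(s\to0).$$
The bounds are also close away from $0$. For example, $c(1/2)\approx1.433$ and $\bar c(1/2)\approx1.441$.

Ordinary Gaussian seeds are nearly optimal when the correlation is weak. With correlation $\rho$, the high-rate cost for a Gaussian source lies between $2+\log(1-\rho^2)$ and $2-\rho^2$. For $\rho=1/2$, this is between $1.71$ and $1.75$.

### 4.2. Related Works

The closest results are those of Yan et al. (2021), Saldi et al. (2015) and Wagner (2022), all of which lie at $s=0$. Wagner also gave the Gaussian formula that (9) extends. Freirich et al. (2021), Yan et al. (2022), Qu et al. (2025) and Wang et al. (2026) relax perfect perception to a Wasserstein constraint, with private randomness or an identical key. Chen and Khisti (2026) survey this line of work. We keep perfect perception and relax the assumption on randomness. To our knowledge, the range $0<s<1$ has not been characterized before.

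Two other models involve dependent observations. Hamdi et al. (2025) study side information that is correlated with the source. Qu et al. (2024) send the message over a noisy channel and use hybrid digital-analog coding. Our split between $W$ and $V$ resembles their hybrid scheme, but our link is noiseless, and our seeds are unlimited and independent of the source.

Imperfectly shared randomness is an established resource in communication complexity (Canonne et al., 2014) and in common randomness generation (Ahlswede and Csiszár, 1998), where $s^*$ governs the efficiency (Zhao and Chia, 2011). The functional (3) is of the type studied by Witsenhausen and Wyner (1975).

Several proof techniques are borrowed. Step 1 of Lemma 3 combines the link between $s^*$ and hypercontractivity (Ahlswede and Gács, 1976) with the typical-set smoothing of Liu et al. (2016). Step 2 is in the spirit of the classical tightening of a defective hypercontractive bound (Glimm, 1968), with erasure as the mechanism. Lemma 4 adapts Cuff's likelihood encoder and the final coupling used by Saldi et al. and Wagner.

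## 5. Conclusion

We determined the cost of perfect perception when the encoder and decoder hold unlimited seeds of bounded dependence. Exact doubling of the MSE is the independent endpoint of this tradeoff. Without a key, a cost bounded away from a factor of one persists for every coefficient below one. Two problems remain open: the exact value of $c^*(s)$, and the exact distortion for a prescribed resource such as i.i.d. Gaussian pairs.

# Supplementary Material

Sections A–E prove Theorem 1 and the lemmas it uses. Sections F–H prove Lemma 2 and Theorems 3 and 4.

## A. Proof of Lemma 1

(a) In a mixture, each of $X$ and $Y$ is independent of the label, so the two mutual informations average. So does the distortion. The label is part of $W$, and the channel to $U$ can be chosen separately for each label. Hence $\Gamma_s$ averages too.

(b) Let $U$ be generated from $V'$. It is then also generated from $V$, and
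$$I(U;Y'|W')\le I(U,W;Y|W')=I(W;Y|W')+I(U;Y|W),$$
$$I(U;V'|W')=I(U;V|W')\ge I(U;V|W).$$
Subtract $s$ times the second line from the first and take the supremum over $U$. ∎

## B. Proof of Theorem 1: Converse

Fix a code with perfect perception and $s^*(A;B)\le s$, and fix $\delta>0$. Put $r_0=I(Z;A|K)/n$.

**Auxiliary variables.** We construct finite-valued $U_1,\dots,U_n$ in order. Given $U^{i-1}$, set
$$W_i=(Z,K,U^{i-1}),\qquad V_i=(W_i,A),$$
and generate $U_i$ from $V_i$ by a channel to be chosen below. For any choice of channels:

- given $(Z,K,A)$, the variables $X^n$, $U^n$ and $Y^n$ are independent, so $(X_i,V_i,W_i,Y_i)$ is a design;
- $U^n-(Z,K,B)-Y^n$ is a Markov chain;
- given $K$, the pair $(A,B)$ keeps its law and $(Z,U^n)-A-B$ is a Markov chain.

By the third property, (1) and the chain rule, for every $j\le n$,
$$I(U^j;B|Z,K)\le s\,I(Z,U^j;A|K)=snr_0+s\sum_{i\le j}I(U_i;V_i|W_i).\tag{10}$$
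Let $g_i=I(U_i;Y_i|W_i)-sI(U_i;V_i|W_i)$. The second property gives $I(U_i;Y_i|W_i)\le I(U_i;B|W_i)$. Summing over $i\le j$ and using (10),
$$\sum_{i\le j}g_i\le snr_0.\tag{11}$$

This holds for every choice of the $j$-th channel, so $\Gamma_s(V_j;Y_j|W_j)$ is finite. We choose that channel so that
$$g_j\ge\Gamma_s(V_j;Y_j|W_j)-s\delta.$$
The choice is also possible at $s=0$, because (11) then forces every $g_j$ to vanish.

**Rate inequalities.** The letters $Y_i$ are independent, so
$$\sum_iI(Y_i;W_i,U_i)\le I(Y^n;Z,K,U^n)\le n(R+C)+I(U^n;B|Z,K).$$
Combining this with (10) gives
$$\sum_i\big[I(Y_i;W_i)+g_i\big]\le n(R+C)+snr_0.\tag{12}$$
The letters $X_i$ are also independent, so
$$\sum_iI(X_i;V_i)\le I(X^n;Z,K,A,U^n)=I(X^n;Z|A,K)\le H(Z|A,K)\le n(R-r_0).\tag{13}$$

**A single design.** Mix the $n$ designs uniformly. The mixture has the same distortion as the code. Write $J=I(Y;W)$, $\Gamma=\Gamma_s(V;Y|W)$ and $r=r_0+\delta$. By (11)–(13),
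$$I(X;V)+r\le R+\delta,\qquad\Gamma\le sr,\qquad J+\Gamma\le R+C+sr.$$

Suppose that $J>R+C$. Replacing $W$ by a constant makes $J$ zero and, by Lemma 1(b), raises $\Gamma$ by at most $J$. Mix in this modified design with weight $1-(R+C)/J$. The result has $I(Y;W)=R+C$ and
$$\Gamma_s\le\Gamma+J-(R+C)\le sr.$$
Its distortion and $I(X;V)$ are unchanged. So we may assume that $J\le R+C$.

Finally, mix in the trivial design with weight $\delta/(R+\delta)$, and multiply $r$ by $R/(R+\delta)$. Now (4) holds, and the distortion has increased by $O(\delta)$. Letting $\delta\to0$ proves the converse. ∎

## C. Proof of Lemma 3

If $s=0$, then $I(V;Y|W)=0$. The two components of every preview pair are independent, and $\mathcal G_n$ can contain all words.

Assume that $s>0$, and fix $\delta>0$ with $r_0+2\delta<r$. Discard all letters of probability zero.

**Step 1: a norm bound on a typical set.** For each $w$ and each law $Q$ on the support of $P_{V|w}$, let $Q_Y$ be the image of $Q$ under $P_{Y|V}$ and put
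$$\phi_w(Q)=\mathrm{KL}(Q_Y\|P_{Y|w})-s\,\mathrm{KL}(Q\|P_{V|w}).$$
Choosing $U$ in (3) amounts to writing each $P_{V|w}$ as a finite mixture. Hence $\Gamma_s=\sum_wP_W(w)\hat\phi_w(P_{V|w})$, where $\hat\phi_w$ is the upper concave envelope of $\phi_w$.

The point $P_{V|w}$ lies in the relative interior of its simplex, so $\hat\phi_w$ has a supporting affine function there. The supports for different $w$ are disjoint. We therefore obtain a single function $a(v)$ with
$$\phi_w(Q)\le\mathbb E_Q\,a\quad\text{for all }w,Q,\qquad\mathbb E\,a(V)=\Gamma_s.\tag{14}$$

Let $g\ge0$ be a function on the support of $P_{Y|w}$ with $\mathbb E[g(Y)|w]=1$. Then $\mathbb E_{Q_Y}\log g\le\mathrm{KL}(Q_Y\|P_{Y|w})$. The Gibbs variational formula and (14) give
$$\log\sum_vP(v|w)\,e^{(\mathbb E[\log g(Y)|v]-a(v))/s}=\sup_Q\Big\{\frac{\mathbb E_{Q_Y}\log g-\mathbb E_Qa}{s}-\mathrm{KL}(Q\|P_{V|w})\Big\}\le0.$$

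As $q\to\infty$, the power mean $\mathbb E[g^{1/q}|v]^q$ decreases to the geometric mean $e^{\mathbb E[\log g|v]}$. Both are continuous on the compact set of such $g$, so the convergence is uniform by Dini's theorem. By homogeneity, there is a $q\ge2$ such that for all $w$ and all $f\ge0$,
$$\sum_vP(v|w)\,e^{-a(v)/s}\,\mathbb E[f|v]^{q/s}\le e^\delta\,\mathbb E[f^q|w]^{1/s}.$$

Put $q'=q/s\ge q$. The last inequality says that the operator $T_wf(v)=e^{-a(v)/q}\mathbb E[f|v]$ has norm at most $e^{\delta/q'}$ from $L^q(P_{Y|w})$ to $L^{q'}(P_{V|w})$. Such bounds multiply under tensor products. Indeed, Minkowski's inequality and $q'\ge q$ give
$$\|(T_1\otimes T_2)f\|_{q'}\le\|T_1\|\,\big\|\|T_2f\|_{L^q(y_1)}\big\|_{L^{q'}(v_2)}\le\|T_1\|\,\big\|\|T_2f\|_{L^{q'}(v_2)}\big\|_{L^q(y_1)}\le\|T_1\|\|T_2\|\|f\|_q.$$

Let $\mathcal G_n=\{v^n:\sum_ia(v_i)\le ns(r_0+\delta)\}$. By (14) and the law of large numbers, $P_V^n(\mathcal G_n)\to1$.

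From now on, fix $w^n$ and take all expectations under the law that defines its preview pair. With $N_n=e^{n(r_0+2\delta)}$, every real function $f$ of $Y^n$ satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal G_n}(V^n)\,\big|\mathbb E[f|V^n]\big|^{q'}\Big]\le N_n\,(\mathbb E|f|^q)^{1/s}.\tag{15}$$

**Step 2: erasure removes the factor $N_n$.** Let $(A,B)$ be the preview pair, so that $B=Y^n$, and let $\epsilon=e^{-nr}$. Then $\epsilon N_n\to0$. We claim that for large $n$, uniformly in $w^n$,
$$\mathbb E\big[\mathbb E[f|A]^{q'}\big]\le(\mathbb Ef^q)^{1/s}\qquad\text{for all }f=f(B)\ge0.\tag{16}$$

By homogeneity, assume that $f=1+u$ with $\mathbb Eu=0$ and $u\ge-1$. Put $h=\mathbb E[u|A]$ and $\zeta=\mathbb Eu^2+\mathbb E|u|^q$. Let $\mathcal E$ be the event that $A$ is not erased. For large $n$ we have $P(\mathcal E)\le\epsilon\le1/2$. Jensen's inequality and (15) give
$$\mathbb E[h^2\mathbf 1_{\mathcal E}]\le\epsilon\zeta,\qquad\mathbb E[|h|^{q'}\mathbf 1_{\mathcal E}]\le\epsilon N_n\zeta^{1/s}.\tag{17}$$
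Off $\mathcal E$, the variable $h$ equals the constant $-\mathbb E[h\mathbf 1_{\mathcal E}]/P(\mathcal E^c)$. Hence for $b\in\{2,q'\}$, Hölder's inequality gives
$$\mathbb E[|h|^b\mathbf 1_{\mathcal E^c}]\le\Big(\frac{P(\mathcal E)}{P(\mathcal E^c)}\Big)^{b-1}\mathbb E[|h|^b\mathbf 1_{\mathcal E}]\le\mathbb E[|h|^b\mathbf 1_{\mathcal E}].\tag{18}$$

For any $b\ge2$, the ratio $\big((1+x)^b-1-bx\big)/(x^2+|x|^b)$ is positive and continuous on $[-1,\infty)\setminus\{0\}$. It has positive finite limits at $0$ and $\infty$, so it lies between two positive constants. Apply this with $b=q'$ to $h$ and with $b=q$ to $u$. Together with (17) and (18), it gives constants $c_1<\infty$ and $c_2\in(0,1]$, depending only on $q$ and $s$, such that
$$\mathbb E(1+h)^{q'}\le1+2c_1\epsilon N_n(\zeta+\zeta^{1/s}),$$
$$(\mathbb Ef^q)^{1/s}\ge(1+c_2\zeta)^{1/s}\ge1+\tfrac12c_2^{1/s}(\zeta+\zeta^{1/s}).$$
The last step uses $(1+x)^{1/s}\ge1+\max\{x,x^{1/s}\}$ for $x\ge0$. Thus (16) holds once $4c_1\epsilon N_n\le c_2^{1/s}$.

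**Step 3: the coefficient.** Given $Q_A\ll P_A$, take $f=(dQ_B/dP_B)^{1/q}$, so that $\mathbb Ef^q=1$. Jensen's inequality, the variational formula and (16) give
$$\frac1s\mathrm{KL}(Q_B\|P_B)\le\mathbb E_{Q_A}\log\big(\mathbb E[f|A]^{q'}\big)\le\mathrm{KL}(Q_A\|P_A)+\log\mathbb E\big[\mathbb E[f|A]^{q'}\big]\le\mathrm{KL}(Q_A\|P_A).$$
Hence $s^*(A;B)\le s$. ∎

## D. Proof of Lemma 4

Let $1\le z\le\lfloor e^{nR}\rfloor$ and $1\le k\le\lfloor e^{nC}\rfloor$, and let $K$ be uniform. Independently for each $(z,k)$, draw $(V_{zk},B_{zk})\sim P_{VY}^n$ and a coin with heads probability $e^{-nr}$. Define $A_{zk}$ as in Section 3.2, and let $w_{zk}$ be the $W$-word determined by $V_{zk}$. Conditionally on the codebook $\mathcal C=(w_{zk})$, these are independent preview pairs.

Let $S$ be the set of $z$ whose coin at $(z,K)$ shows heads. Let $S'\subseteq S$ be the set of $z$ for which $A_{zK}$ is unerased. For a nonempty set $T$ of messages, put
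$$\pi_T(z,x^n)=\frac{\mathbf 1\{z\in T\}}{|T|}\,P^n_{X|V}(x^n|V_{zK}).$$
Let $\pi_\emptyset$ be the product of the uniform law on messages and $p^n$. The encoder draws $Z$ from $\pi_{S'}(\cdot|X^n)$, and sends $Z=1$ where this is undefined. This rule uses only $(X^n,A,K)$.

Compare this with an *ideal experiment* in which $(Z,X^n)$ is drawn from $\pi_S$. Write $\pi_T^X$ for the $X^n$-marginal of $\pi_T$. Given all words, coins and $K$, the TV distance between the two laws of $(Z,X^n)$ is at most
$$\mathrm{TV}(p^n,\pi_{S'}^X)+\mathrm{TV}(\pi_{S'},\pi_S)\le\mathrm{TV}(p^n,\pi_S^X)+2\,\mathrm{TV}(\pi_{S'},\pi_S).$$

Fix $R'$ with $I(X;V)<R'<R-r$. The size $|S|$ is binomial and exceeds $e^{nR'}$ with probability tending to $1$. The words are independent of the coins, so soft covering shows that the first term tends to $0$ in expectation.

The distance in the second term is $0$ if $S$ is empty, and at most $|S\setminus S'|/|S|$ otherwise. Its expectation is at most $1-P_V^n(\mathcal G_n)\to0$. So the two experiments, including $\mathcal C$ and the output $B_{ZK}$, are at TV distance $o(1)$.

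In the ideal experiment, $(Z,K)$ is uniform by symmetry of the coins, and it is independent of all the words. This has two consequences.

- Given $S\ne\emptyset$, the pair $(X^n,B_{ZK})$ has law $P_{XY}^n$.
- Given $\mathcal C$, the output law is the uniform mixture of the laws $P_{Y|W}^n(\cdot|w_{zk})$. By soft covering, its expected TV distance from $p^n$ tends to $0$.

Since $\Delta$ is bounded, the real code has distortion $\mathbb E\Delta(X,Y)+o(1)$ on average over $\mathcal C$. Its output law given $\mathcal C$ is at some TV distance $\tau(\mathcal C)$ from $p^n$, with $\mathbb E\tau(\mathcal C)\to0$.

For each $\mathcal C$, let the decoder pass its output through the channel of a maximal coupling with $p^n$. Perception is now perfect, and the distortion grows by at most $\tau(\mathcal C)\max\Delta$. Some codebook does at least as well as the average. ∎

## E. Proof of Theorem 1: Achievability

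Take a design satisfying (4). After mixing in the trivial design with a small weight, we may assume that, for some $r_0\ge0$,
$$I(X;V)<R-r_0,\qquad I(Y;W)<R+C,\qquad\Gamma_s(V;Y|W)\le sr_0.\tag{19}$$

**Making $V$ finite.** Choose refining finite quantizations $W^{(j)}$ of $W$ and $V^{(j)}$ of $V$ that generate the respective $\sigma$-fields, with $W^{(j)}$ a function of $V^{(j)}$. Since $I(Y;W)<\infty$,
$$I(Y;W|W^{(j)})=I(Y;W)-I(Y;W^{(j)})\to0.$$
If $s>0$, Lemma 1(b) shows that (19) holds for the quantized variables when $j$ is large, with a slightly larger $r_0$. If $s=0$, then $X-W-Y$ is a Markov chain. In that case we first replace $V$ by $W$ and take $V^{(j)}=W^{(j)}$, so that $\Gamma_0$ remains $0$.

Now couple $X$ and $Y$ to be conditionally independent given $V^{(j)}$, keeping the laws of $(X,V^{(j)})$ and $(Y,V^{(j)})$. This does not affect (19). The new distortion is
$$\sum_{x,y}\Delta(x,y)\,\mathbb E\big[P(X=x|V^{(j)})\,P(Y=y|V^{(j)})\big]$$
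in case (F), and
$$2\,\mathbb E\|X\|^2-2\,\mathbb E\big\langle\mathbb E[X|V^{(j)}],\mathbb E[Y|V^{(j)}]\big\rangle$$
in case (Q). By martingale convergence in $L^2$, it tends to the original distortion.

In case (F), Lemmas 3 and 4, with $r$ slightly above $r_0$, now give the required codes. Their seeds consist of independent pairs with coefficients at most $s$, so $s^*(A;B)\le s$.

**Cell reduction for case (Q).** Partition $\mathbb R^L$ into finitely many cells so that replacing $X$ by its cell mean causes MSE at most $\delta^2$. Replace $X$ and $Y$ by their cells, and use the squared distance between cell means as the distortion. This preserves the Markov chain and increases none of $I(X;V)$, $I(Y;W)$ and $\Gamma_s$.

Apply the finite-alphabet code to the cells. The decoder then draws each output letter independently from $p$ conditioned on the decoded cell, so the output has law $p^n$. By the triangle inequality in $L^2$, the root MSE exceeds that of the design by at most $4\delta+o(1)$. Letting all approximation errors tend to $0$ completes the proof. ∎

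## F. Proof of Lemma 2

Let $\bar Y=\mathbb E[Y|V]$ and $U_t=\sqrt t\,\bar Y+N$, with $N$ an independent standard Gaussian vector. Put
$$m_t=\mathbb E[\bar Y|U_t,W],\qquad e(t)=\mathbb E\|\bar Y-m_t\|^2,\qquad\tilde e(t)=\mathbb E\|\bar Y-\mathbb E[\bar Y|U_t,W,Y]\|^2.$$
Apply the I-MMSE relation conditionally on $W$, and then conditionally on $(W,Y)$. Since $U_t-V-Y$ is a Markov chain,
$$\kappa(t):=I(U_t;V|W)=\frac12\int_0^te,\qquad j(t):=I(U_t;Y|W)=\frac12\int_0^t(e-\tilde e).$$
Both functions are finite, nondecreasing and absolutely continuous. Quantizing $U_t$ more and more finely shows that $\Gamma_s\ge j(t)-s\kappa(t)$.

The vector $Y-\bar Y$ is orthogonal to every square-integrable function of $(V,N)$. Hence $m_t=\mathbb E[Y|U_t,W]$, and (2) gives
$$e(t)+v=\mathbb E\|Y-m_t\|^2\ge D(R_0+j(t)).\tag{20}$$
By the same orthogonality, the estimator $m_t+\theta(Y-m_t)$ of $\bar Y$ has error $(1-\theta)^2e+\theta^2v$. Where $e>0$, optimizing over $\theta$ gives $\tilde e\le ev/(e+v)$. So for almost every such $t$,
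$$\kappa'(t)\le\Big(1+\frac v{e(t)}\Big)j'(t).\tag{21}$$

Take any $x_1>0$ with $(1-s)D(R_0+x_1)>v$. If there is none, the right side of (5) is $0$ and we are done.

The estimator $U_t/\sqrt t$ shows that $e(t)\le L/t$. By (20), $j(t)$ therefore cannot stay below $x_1$ for all $t$. Choose $t_1$ with $j(t_1)=x_1$. For $t\le t_1$, inequality (20) gives $e(t)\ge D(R_0+j(t))-v>0$. Inserting this into (21),
$$\Gamma_s\ge\int_0^{t_1}(j'-s\kappa')\,dt\ge\int_0^{t_1}\frac{(1-s)D(R_0+j)-v}{D(R_0+j)-v}\,j'\,dt=\int_{R_0}^{R_0+x_1}\frac{(1-s)D(x)-v}{D(x)-v}\,dx.$$
Taking the supremum over $x_1$ proves (5). ∎

## G. Proof of Theorem 3

Independent seeds amount to private randomness, so the first claim is Theorem 2 at $s=0$.

Suppose that $A_0$ and $B_0$ are dependent. There are events $\mathcal E$ and $\mathcal F$, determined by $A_0$ and $B_0$ respectively, whose indicators have covariance $\rho>0$. Using private randomness, the two sides draw signs $T$ and $T'$ with
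$$\mathbb E[T|A_0]=\mathbf 1_{\mathcal E}-P(\mathcal E),\qquad\mathbb E[T'|B_0]=\mathbf 1_{\mathcal F}-P(\mathcal F).$$
These signs are uniform, and $\mathbb E[TT']=\rho$.

The infimum defining $D(R)$ is attained (see Qu et al., 2025, Proposition 1, with the perception constraint inactive). So there is a $W$ with $I(X;W)\le R$ and $\mathbb E\|X-m(W)\|^2=D(R)$, where $m(W)=\mathbb E[X|W]$. Since $D(R)>0$, some coordinate $X_{(l)}$ is not almost surely a function of $W$. Put
$$\varphi(x,w)=\tfrac12\big(\tanh x_{(l)}-\mathbb E[\tanh X_{(l)}|W=w]\big),\qquad b(w)=\mathbb E[X\varphi(X,W)|W=w].$$
Then $|\varphi|\le1$ and $\mathbb E[\varphi|W]=0$. Because $\tanh$ is strictly increasing, $\beta:=\mathbb E\|b(W)\|^2>0$.

Let $(T,T')$ be independent of $W$, and fix $a\in(0,1)$. Given $(W,T,T')$, draw $X$ and $Y$ independently, with densities $1+aT\varphi$ and $1+T'\varphi$ relative to $P_{X|W}$. With $V=(W,T)$, this is a design. Bounding KL by the $\chi^2$ divergence gives
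$$I(X;V)=I(X;W)+I(X;T|W)\le R+a^2,\qquad I(Y;W)\le R.$$
Moreover, $\mathbb E[X|V]=m+aTb$ and $\mathbb E[Y|V]=m+\rho Tb$, so
$$\mathbb E\|X-Y\|^2=2D(R)-2a\rho\beta.$$

Apply Lemma 4 and the cell reduction at rate $R+2a^2$, with $r=0$ and $\mathcal G_n$ containing all words. For a fixed codebook, the encoder builds its previews from copies of $T$, and the decoder builds its candidates from the matching copies of $T'$. Thus the code needs only copies of $(A_0,B_0)$.

To return to rate $R$, lengthen the block from $n$ to $\lceil n(1+2a^2/R)\rceil$ and output independent samples of $p$ for the extra letters. The infimal distortion is then at most
$$2D(R)-2a\rho\beta+4\sigma^2a^2/R.$$
This is less than $2D(R)$ for small $a$. ∎

## H. Proof of Theorem 4

By scaling, assume that $\sigma^2=1$, so that $D(x)=e^{-2x}$. Put $b=e^{-2(R+C)}$.

**Lower bound.** Take a design satisfying (4), and write $v=\mathbb E(Y-\mathbb E[Y|V])^2=(1-\eta)b$. By the Markov chain, the Cauchy–Schwarz inequality and (2),
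$$\mathbb E[XY]=\mathbb E\big[\mathbb E[X|V]\,\mathbb E[Y|V]\big]\le\sqrt{\big(1-e^{-2(R-r)}\big)\big(1-(1-\eta)b\big)}.\tag{22}$$
If $\eta\le s$, this is at most the square root in (9) evaluated at $\eta=s$.

If $\eta>s$, apply Lemma 2 with $R_0=R+C$ and substitute $y=e^{-2x}/b$. This gives
$$sr\ge\frac12\int_{(1-\eta)/(1-s)}^1\Big(\frac1y-\frac s{y-1+\eta}\Big)dy=\frac12\,d(s\|\eta).$$
The integral diverges at $\eta=1$, so that value cannot occur. Since $r\le R$, we also have $d(s\|\eta)\le2sR$. Substituting the bound on $r$ into (22), and using $\mathbb E(X-Y)^2=2-2\mathbb E[XY]$, proves the lower bound in (9).

**Upper bound.** Fix an admissible $\eta$ and set $r=d(s\|\eta)/(2s)$. Let $W$, $T$, $N$ and $N'$ be independent centered Gaussians with variances $1-b$, $\eta b$, $(1-\eta)b$ and $e^{-2(R-r)}$. Put
$$V=(W,T),\qquad Y=W+T+N,\qquad X=\sqrt{\frac{1-e^{-2(R-r)}}{1-(1-\eta)b}}\,(W+T)+N'.$$
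This design has $I(X;V)=R-r$ and $I(Y;W)=R+C$, and it attains equality in (22).

It remains to bound $\Gamma_s$. Let $U$ be as in (3), and put $\kappa=I(U;V|W)$. The conditional entropy power inequality states that $e^{2h(T+N|U,W)}\ge e^{2h(T|U,W)}+e^{2h(N)}$. Divide by $2\pi eb$ and apply the weighted AM–GM inequality:
$$e^{-2I(U;Y|W)}\ge1-\eta+\eta e^{-2\kappa}\ge\Big(\frac{1-\eta}{1-s}\Big)^{1-s}\Big(\frac{\eta e^{-2\kappa}}s\Big)^s=e^{-d(s\|\eta)-2s\kappa}.$$
Thus $\Gamma_s\le d(s\|\eta)/2=sr$, and Theorem 1 gives the upper bound in (9).

**Gaussian seeds.** Take $\eta=s$, so that $r=0$, and form the design above for a rate slightly below $R$. Apply Lemma 4 and the cell reduction, with $\mathcal G_n$ containing all words. For a fixed codebook, the two components of each preview pair are computed locally from i.i.d. copies of $T$ and $T+N$, respectively. These are Gaussian pairs with correlation $\sqrt s$. Letting the design rate tend to $R$ proves the last claim. ∎
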